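# PROD: Convergent and ε-Optimal Routing in Congested Lossy Networks via Proportional Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes routing by end-to-end delivery probability when drop probabilities depend on the load that the routing creates. The model is a fluid network whose traffic settles between synchronous updates. Loss curves are continuous and unknown to the nodes, with drop probability and carried traffic both nondecreasing in the load. Each node splits its traffic in proportion to what was delivered through each link in the previous round.

For one sink and one queue per link, the delivery probabilities of the sources converge to their unique equilibrium values. Their demand-weighted relative error exceeds $\epsilon$ in at most $4H\ln\Delta/\epsilon^2$ rounds, where $H$ is the mean hop count of delivered packets at equilibrium and $\Delta$ is the maximum out-degree. If the equilibrium delivers a fraction $\rho$ of the traffic, no routing delivers more than $\rho(1+\ln(1/\rho))$, and this is tight for every $\rho$. The equilibria solve a convex program, and for drop-tail queues one can be computed exactly in polynomial time.

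Adding a discard option and penalizing queue drops more than channel drops makes the same update nearly optimal, even with many destinations and shared queues. Suppose the queues are drop-tail and every channel loses at least a fraction $\lambda$. Then the time-averaged delivery ratio is within $2\epsilon$ of the optimum after $O(\lambda^{-1}\epsilon^{-2}\log 2\Delta)$ rounds.

## I. Introduction & Motivation

Wireless links lose packets, and quality-aware protocols choose routes from measured loss rates [3]. Chattopadhyay's GODDeS [1] makes the end-to-end delivery probability itself the routing metric. Each node holds one number, its *measure*, and forwards to neighbors with better measures. The analysis in [1] treats drop probabilities as constants. That paper argues informally that the scheme also corrects for congestion, because overloaded links drop more and so attract less traffic. It leaves the design of congestion-aware strategies as future work.

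Once losses depend on load, the routes determine the quantities from which the routes are computed. Three questions follow. Does this feedback loop settle? How good is the state in which it settles? Can it be made globally near-optimal while keeping one number per node and destination?

For routing by delay, the corresponding theory is classical. Wardrop equilibria minimize Beckmann's potential [4], their inefficiency is understood [5], and adaptive dynamics approach them at rates that depend on the slope or elasticity of the delays [6], [7]. This theory uses conservation of flow. With losses, a drop on one link relieves every later link, and Beckmann's program does not apply. Non-unique equilibria are known in circuit-switched loss networks [8], and selfish routing by loss probability has been analyzed for routes with one relay [9]. We know of no earlier convergence theorem or tight efficiency bound for general packet networks with load-dependent loss.

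Throughput maximization has a separate literature. For known concave curves it is a generalized flow problem with fast centralized algorithms [12]–[14]. Distributed methods for conserved flows use marginal costs [10] or queue differences [11]. The closest to our setting is that of Garg and Young [15], who reach near-maximum throughput from end-to-end loss feedback, on given paths and with congestion as the only cause of loss.

We answer the three questions with one update rule, called PROD (**P**roportional **R**outing **O**n **D**elivery). A node multiplies the share of each link by the measure obtained through that link, and normalizes. There is no step size, and the nodes need not know capacities, demands or loss curves. The first three results concern one sink with one queue per link.

1. **Convergence** (Proposition 1, Corollary 1). The delivery probabilities of the sources converge to unique equilibrium values. The bound on the number of inaccurate rounds is linear in the hop count and logarithmic in the degree. It involves no slope of any loss curve.
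2. **Exact efficiency** (Proposition 2). If $\rho$ is the equilibrium delivery ratio, the optimum is at most $\rho(1+\ln(1/\rho))$, and this is tight. So reacting to measured losses can waste an unbounded factor of throughput. With perfect channels and drop-tail queues, it attains the maximum flow.
3. **Computation** (Propositions 4 and 5). The equilibria are the minimizers of a convex program. For drop-tail queues an exact equilibrium is computable in polynomial time.
4. **Global $\epsilon$-optimality** (Proposition 3, Corollary 2). With a discard option and different weights on the two kinds of drop, the same update has near-optimal time-averaged throughput for drop-tail queues. This holds for any number of destinations and for shared queues. For other queues, it competes with every routing that has little queue loss.

Without congestion, the update is the expectation-maximization step of Dayan and Hinton [16]. It is also analogous to proportional response in Fisher markets [17], [18], from which we take the use of an entropy potential. The convex program follows the idea of Devanur, Garg and Végh for linear exchange markets [19]. The proof of Proposition 3 has the form of a smoothness argument [20]. The step specific to lossy networks is to weight each link by the traffic on it that is *eventually delivered*. That traffic is conserved, and it makes the potential telescope.

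PROD differs from the enable/disable rule of GODDeS, and we make no claim about the dynamics of that rule. All results concern fluid traffic and synchronous rounds, in each of which the traffic reaches a steady state.

Section II collects background and Section III builds the model. Section IV analyzes the algorithm, and Section V treats computation and implementation. Section VI gives examples that delimit the results, and Section VII concludes.

## II. Background: Measures and Convexity

A probabilistic automaton assigns characteristic weights to its states [2]. If the automaton is absorbing and the discount vanishes, the measure of a state is the expected weight of the state in which a run from it ends. With weight 1 on the sink and 0 elsewhere, this is a delivery probability [1]. We use this notion, but no proposition from [1] or [2].

Besides the fixed point theorems of Brouwer and Kakutani, we need three standard facts.

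**Fact 1** ([21, Theorems 23.5 and 24.3]). Consider a connected curve in $\mathbb R^2$ that is nondecreasing in both coordinates and unbounded in both directions. It is the graph of the subdifferential of a closed proper convex function $C$. With $C^*$ the conjugate, $C(g)+C^*(z)\ge gz$, and equality holds exactly on the curve.

**Fact 2** ([22, Chapters 4 and 6]). Let a rational polytope have encoding length $\ell$. Let a function be convex and $2^{\mathrm{poly}(\ell)}$-Lipschitz within distance $2^{-\mathrm{poly}(\ell)}$ of the polytope, and computable there to any precision in polynomial time. Then a rational point of the polytope with value within $\xi$ of the minimum can be found in time $\mathrm{poly}(\ell,\log(1/\xi))$.

**Fact 3** (flow decomposition [23]). Suppose links have constant success probabilities. Every flow to a destination dominates, link by link, a flow of the same throughput that is a sum of flows along simple source-to-destination paths.

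**Notation 1.** We write $u_+=\max(u,0)$ and $\varphi(r)=r-1-\ln r\ge0$. We repeatedly use $1-1/r\le\ln r\le r-1$.

## III. Modeling Congested Networks as Automata

**Definition 1 (Queue).** A queue offered total rate $X$ passes each packet with probability $b(X)\in(0,1]$ and drops it otherwise. The function $b$ is continuous and nonincreasing, and $Xb(X)$ is nondecreasing. A *drop-tail* queue of capacity $c>0$ has $b(X)=\min(1,c/X)$.

Other examples are finite-buffer M/M/1 queues and the Erlang loss system. We do not assume that $Xb(X)$ is concave. It is always 1-Lipschitz, since for $X<X'$,
$$0\le X'b(X')-Xb(X)\le (X'-X)\,b(X').$$

**Definition 2 (Congested Automaton).** A congested automaton has a finite set $Q$ of states. State $i$ has a nonempty finite set $E_i$ of actions and an external arrival rate $d_i\ge0$, with $D=\sum_i d_i>0$.

Each action $e$ is assigned to a queue. A packet that takes $e$ and passes the queue moves to state $j$ with probability $P_e(j)$, and otherwise leaves the system. The expected weight it collects in this step is $\chi_e\ge0$, where
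$$0<\chi_e+\sum_jP_e(j)\le1 .$$
A packet dropped by a queue collects nothing. From every state, some action with $\chi_e>0$ can be reached with positive probability. The queues are *private* if no two actions share one.

**Notation 2.** For a vector $x\ge0$ of action rates, let $x_i=\sum_{e\in E_i}x_e$. Let $b_e(x)$ be the pass probability of the queue of $e$, and let $g_e(x)=x_eb_e(x)$. For $\omega\in\mathbb R^Q$ put
$$V_e(\omega)=\chi_e+\sum_jP_e(j)\,\omega_j .$$
In a sum over actions $e$, the letter $i$ denotes the state with $e\in E_i$.

**Definition 3 (Flow).** A flow is a vector $x\ge0$ such that
$$x_j=d_j+\sum_eP_e(j)\,g_e(x)\qquad(j\in Q).\tag{1}$$
Its reward is $R(x)=\sum_e\chi_e\,g_e(x)$.

Multiplying (1) by $\omega_j$ and summing gives, for every flow $x$ and every vector $\omega$,
$$R(x)-\sum_id_i\omega_i=\sum_e\big(g_e(x)V_e(\omega)-x_e\omega_i\big).\tag{2}$$

**Definition 4 (Policy and Measure).** A policy $\pi$ is a probability distribution on each $E_i$. It is *positive* if every $\pi_e>0$. A *steady state* of $\pi$ is a flow with $x_e=\pi_ex_i$. Its *measure* $\nu$ is the solution of
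$$\nu_i=\sum_{e\in E_i}\pi_e\,b_e(x)\,V_e(\nu).\tag{3}$$

**Lemma 1.** Every positive policy has a steady state, which is unique if the queues are private. For each steady state, (3) has a unique solution. It lies in $(0,1]^Q$ and satisfies $R(x)=\sum_id_i\nu_i$.

*Proof.* The matrix $M_{ij}=\sum_{e\in E_i}\pi_eP_e(j)$ is substochastic. Every state can reach a row with sum below 1, so $M^n\to0$.

Substitute $x_e=\pi_eu_i$ in the right side of (1). This gives a continuous map of the box $0\le u\le(I-M^\top)^{-1}d$ into itself, which has a fixed point. For private queues, two fixed points satisfy $|u-u'|\le M^\top|u-u'|$ entrywise, so they coincide.

The linear system (3) has a matrix dominated by $M$. Its unique solution is the expected weight collected by a packet, which lies in $(0,1]$. Finally, (3) makes the right side of (2) vanish for $\omega=\nu$. ∎

**Definition 5 (Equilibrium).** An equilibrium is a flow $x^*$ together with a vector $\nu^*\in(0,1]^Q$ such that, for all $e\in E_i$,
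$$\nu_i^*\ge b_e(x^*)V_e(\nu^*),\quad\text{with equality if }x_e^*>0.\tag{4}$$

This is Wardrop's condition that traffic uses only the best actions. By (2), $R(x^*)=\sum_id_i\nu_i^*$.

**Lemma 2.** Every congested automaton has an equilibrium.

*Proof.* For $\tau\in(0,\frac12]$, replace $P$ by $(1-\tau)P$. For each $x\ge0$, the equations $\nu_i=\max_{e\in E_i}b_e(x)V_e(\nu)$ define a contraction. Their solution lies in $(0,1]^Q$ and is continuous in $x$.

Map $x$ to the set of vectors $x'\ge0$ that are supported on maximizing actions and whose totals $x'_j$ equal the right side of (1). This correspondence has a closed graph and nonempty convex values. It preserves $\{x\ge0:\sum_ex_e\le D/\tau\}$. Kakutani's theorem gives an equilibrium $(x^\tau,\nu^\tau)$ of the modified automaton.

We bound $x^\tau$ independently of $\tau$. Order the states by increasing $\nu^\tau$, and let $S_i$ consist of $i$ and the states before it. No action used at $i$ has $P_e(S_i)=1$. Otherwise $\chi_e=0$ and $\nu_i^\tau\le(1-\tau)\nu_i^\tau$, which is impossible.

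Let $p>0$ be the least positive value of $1-P_e(S)$ over all actions $e$ and sets $S$. At each step, a packet leaves the system or moves to a later state with probability at least $p$. Its expected number of steps is therefore at most $|Q|p^{-|Q|}$, and $\sum_ex^\tau_e\le D|Q|p^{-|Q|}$.

It follows that the pass probabilities are bounded away from zero. By the reachability assumption, so is $\nu^\tau$. Any limit point as $\tau\to0$ satisfies (1) and (4). ∎

**Definition 6 (Network Automaton $\mathcal A_\vartheta$).** A network is a directed multigraph with $N$ nodes and maximum out-degree $\Delta$. A packet sent on link $e$ first passes a queue, which other links may share. It then survives the channel with probability $\gamma_e\in(0,1]$.

The states are the pairs (node, destination) with distinct entries, and the actions are the outgoing links. The characteristic weights are:

- $1$ for delivery,
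- $\vartheta\in[0,1)$ for a channel drop,
- $0$ for a queue drop.

Thus a link $e$ into node $j$ has
$$V_e(\nu)=\gamma_e\nu_j+(1-\gamma_e)\vartheta,$$
where the destination has measure 1. If $\vartheta>0$, each state also has a *discard* action, with $b\equiv1$ and $V=\vartheta$. If $\vartheta=0$, we assume that every node can reach every destination.

For a flow $f$, let $T(f)$ be the delivered rate, $W(f)$ the rate of queue drops, and $L(f)$ the total rate offered to links. Flows used for comparison may always discard, even when $\vartheta=0$, and identity (2) remains valid for them. Let $\mathrm{OPT}$ be the supremum of $T(f)$ over these flows.

A *single-sink network* is $\mathcal A_0$ with one destination and one queue per link. Its queues are private, $R=T$, and the measure is the delivery probability. A queue at a node can be included by splitting that node in two.

## IV. Decentralized Optimization

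> **Algorithm 1: PROD**
>
> Start from a positive policy $\pi^0$. For $n=0,1,2,\dots$:
>
> **(a1) Forwarding.** Route by $\pi^n$, reaching a steady state $x^n$.
>
> **(a2) Measurement.** Each state observes $b_e(x^n)$ for its actions. The measure $\nu^n$ is obtained from (3) by exchanges between neighbors.
>
> **(a3) Update.** Each state $i$ sets
> $$\pi_e^{n+1}=\pi_e^n\,\frac{b_e(x^n)V_e(\nu^n)}{\nu_i^n}\qquad(e\in E_i).$$

By (3) and Lemma 1, each $\pi^n$ is a positive policy. If a policy has several steady states, any of them may occur. In a single-sink network, $\pi_e^{n+1}$ is the share of link $e$ among the transmissions of node $i$ that ended in delivery. A node that carries traffic can therefore perform (a3) by counting acknowledgments.

All performance guarantees for the algorithm come from one inequality, which compares a round with an arbitrary flow $f$. Call $\omega\in[0,1]^Q$ a *value vector* of $f$ if
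$$f_i\omega_i=\sum_{e\in E_i}y_e,\qquad\text{where }y_e=g_e(f)V_e(\omega).\tag{5}$$
One always exists: take the expected weight of a packet that follows the splitting ratios and pass probabilities of $f$. By (2), $R(f)=\sum_id_i\omega_i$. Define
$$\delta_n(f)=\sum_ey_e\ln\frac{\pi_e^{n+1}}{\pi_e^n}.$$
Since $\pi^k_e\le1$, for every $k$ we have
$$\sum_{n<k}\delta_n(f)\le\sum_ey_e\ln\frac1{\pi_e^0}.\tag{6}$$

**Lemma 3 (Progress).** Write $x=x^n$ and $\nu=\nu^n$. For every flow $f$ with value vector $\omega$,
$$\delta_n(f)\ge\sum_ey_e\ln\frac{b_e(x)}{b_e(f)}-\sum_{i:\,\omega_i>0}d_i\omega_i\ln\frac{\nu_i}{\omega_i}.\tag{7}$$

*Proof.* Put $r_i=\nu_i/\omega_i$ where $\omega_i>0$, and read $\omega_i\ln r_i$ as 0 elsewhere. If $y_e>0$, then $f_e$, $V_e(\omega)$ and $\omega_i$ are positive, and
$$\ln\frac{\pi_e^{n+1}}{\pi_e^n}=\ln\frac{b_e(x)}{b_e(f)}+\ln\frac{V_e(\nu)}{V_e(\omega)}-\ln r_i+\ln\frac{y_e}{f_e\omega_i}.$$
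Multiply by $y_e$ and sum over these actions. The first term is as in (7).

For the second term, $V_e(\nu)/V_e(\omega)$ is at least the weighted mean of the numbers $1$ and $r_j$, with weights proportional to $\chi_e$ and $P_e(j)\omega_j$. Concavity of the logarithm gives
$$y_e\ln\frac{V_e(\nu)}{V_e(\omega)}\ge g_e(f)\sum_jP_e(j)\,\omega_j\ln r_j.$$
The right side is zero when $y_e=0$. By (1), its sum over all actions is $\sum_j(f_j-d_j)\omega_j\ln r_j$.

By (5), the third term contributes $-\sum_if_i\omega_i\ln r_i$. So the second and third terms together contribute at least $-\sum_id_i\omega_i\ln r_i$.

The fourth term contributes at least $\sum_{e:\,y_e>0}(y_e-f_e\omega_i)$, which is nonnegative by (5). ∎

**Proposition 1 (Convergence).** Suppose the queues are private, each state has at most $\Delta$ actions, and $\pi^0$ is uniform. Let $(x^*,\nu^*)$ be any equilibrium, and put
$$R^*=R(x^*),\qquad H=\frac1{R^*}\sum_ex_e^*\nu_i^*.$$

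1. The total error is bounded:
$$\sum_{n\ge0}\sum_id_i\nu_i^*\,\varphi(\nu_i^n/\nu_i^*)\le HR^*\ln\Delta .$$
2. If $d_i>0$, then $\nu_i^n\to\nu_i^*$. These values, and hence $R^*$, are the same in all equilibria.
3. For $\epsilon\in(0,1]$, in all but at most $4H\ln\Delta/\epsilon^2$ rounds,
$$\sum_id_i\,|\nu_i^n-\nu_i^*|\le\epsilon R^*.$$

For any other positive $\pi^0$, the same holds with $1/\min_e\pi_e^0$ in place of $\Delta$.

*Proof.* *(Statement 1.)* By (4), $\nu^*$ is a value vector of $x^*$, with $y_e=x_e^*\nu_i^*$. Fix a round. Write $b_e,g_e$ for the values at $x=x^n$, and $b_e^*,g_e^*$ for those at $x^*$. Put $V_e^*=V_e(\nu^*)$ and $r_i=\nu_i^n/\nu_i^*$.

In (7), use $-\ln r=\varphi(r)-(r-1)$ and $\ln(b_e/b_e^*)\ge1-b_e^*/b_e$. Since $y_e=g_e^*V_e^*$, this gives
$$\delta_n(x^*)\ge\sum_id_i\nu_i^*\varphi(r_i)+\sum_eg_e^*V_e^*\Big(1-\frac{b_e^*}{b_e}\Big)-\big(R(x)-R^*\big).$$
Now apply (2) to the current flow $x$ with $\omega=\nu^*$, and use (4):
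$$R(x)-R^*=\sum_e(g_eV_e^*-x_e\nu_i^*)\le\sum_eg_eV_e^*\Big(1-\frac{b_e^*}{b_e}\Big).$$
Combining the two inequalities,
$$\delta_n(x^*)\ge\sum_id_i\nu_i^*\varphi(r_i)+\sum_eV_e^*\,(g_e^*-g_e)\Big(1-\frac{b_e^*}{b_e}\Big).\tag{8}$$

Every term of the last sum is nonnegative. Indeed, if $x_e\le x_e^*$, then $g_e\le g_e^*$ and $b_e\ge b_e^*$, because the queue is private. If $x_e\ge x_e^*$, both inequalities reverse. Summing (8) over the rounds and applying (6) proves Statement 1.

*(Statement 2.)* The series converges, so $\varphi(\nu_i^n/\nu_i^*)\to0$ when $d_i>0$. Hence $\nu_i^n\to\nu_i^*$. The sequence $\nu^n$ does not depend on the chosen equilibrium, which gives uniqueness.

*(Statement 3.)* The function $\psi(u)=u-\ln(1+u)$ is convex and increasing for $u\ge0$. Comparing derivatives shows that $\varphi(r)\ge\psi(|r-1|)$ and $\psi(\epsilon)\ge\epsilon^2/4$. Apply Jensen's inequality with weights $d_i\nu_i^*/R^*$. A round that violates the claimed inequality then contributes at least $R^*\epsilon^2/4$ to the series in Statement 1.

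The initial policy was used only through (6). ∎

**Notation 3.** In a single-sink network, write $s_e(u)=\gamma_eb_e(u)$ and $\Gamma_e(u)=u\,s_e(u)$. For a link $e=(i,j)$, condition (4) reads $\nu_i^*\ge s_e(x_e^*)\nu_j^*$. Let $T^*$ be the equilibrium throughput and $\rho=T^*/D$.

The numbers $y_e=x_e^*\nu_i^*=\Gamma_e(x_e^*)\nu_j^*$ are the rates of traffic that will be delivered. They form an ordinary flow, since at every node other than the sink
$$\sum_{e\text{ out of }i}y_e-\sum_{e\text{ into }i}y_e=d_i\nu_i^*.\tag{9}$$
From (9) and the concavity of $u\ln(1/u)$,
$$\sum_{e=(i,j)}y_e\ln\frac{\nu_j^*}{\nu_i^*}=\sum_id_i\nu_i^*\ln\frac1{\nu_i^*}\le T^*\ln\frac1\rho.\tag{10}$$

**Corollary 1 (Number of Rounds).** A single-sink network has a loop-free equilibrium. For this equilibrium, $H$ is the mean hop count of delivered packets, so $H\le N-1$. If $s_e(0)\le1-\lambda$ on every link, with $\lambda>0$, then $H\le\lambda^{-1}\ln(1/\rho)$.

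*Proof.* By (4), the product of the $s_e(x_e^*)$ around a cycle of used links is 1. So each of these links is lossless at its present load and at every smaller load. Subtracting the smallest rate around the cycle preserves (1) and (4). Repeat until no cycle remains. Then $y$ is an acyclic flow of value $T^*$, and $H=\sum_ey_e/T^*$ is its mean path length.

For the last claim, every used link has $\ln(\nu_j^*/\nu_i^*)=\ln(1/s_e(x_e^*))\ge\lambda$. Now apply (10). ∎

For fixed $\lambda$, $\rho$ and $\epsilon$, and without parallel links, the number of inaccurate rounds is thus $O(\log N)$. We next determine the quality of the limit.

**Proposition 2 (Exact Efficiency).** In a single-sink network:

1. $\mathrm{OPT}/D\le\rho\,(1+\ln(1/\rho))$. In particular, $\mathrm{OPT}-T^*\le D/\mathrm e$.
2. For every $\rho\in(0,1)$, there are drop-tail networks with equilibrium ratio $\rho$ that come arbitrarily close to this bound.
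3. If all queues are drop-tail and all $\gamma_e=1$, then $T^*=\mathrm{OPT}$.

*Proof.* *(Statement 1.)* Let $f$ be any flow. Discards contribute nonpositive terms to (2), so
$$T(f)\le T^*+\sum_{e=(i,j)}\big(\Gamma_e(f_e)\nu_j^*-f_e\nu_i^*\big).$$
We claim that each term is at most $y_e\ln(\nu_j^*/\nu_i^*)$, a nonnegative number.

If $f_e\ge x_e^*$, then $s_e(f_e)\nu_j^*\le\nu_i^*$ and the term is at most 0. If $f_e<x_e^*$, the link is used, so $\nu_i^*\le\nu_j^*$. Since $f_e\ge\Gamma_e(f_e)$, the term is at most
$$\Gamma_e(f_e)(\nu_j^*-\nu_i^*)\le\Gamma_e(x_e^*)(\nu_j^*-\nu_i^*)=y_e\Big(1-\frac{\nu_i^*}{\nu_j^*}\Big)\le y_e\ln\frac{\nu_j^*}{\nu_i^*}.$$
Now apply (10), and note that $\rho\ln(1/\rho)\le1/\mathrm e$.

*(Statement 2.)* Take nodes $0,\dots,m$, with sink $m$ and unit demand at node 0. Put $\beta=\rho^{1/m}$. Join $i-1$ to $i$ by two links. The first has a perfect channel and capacity $\beta^i$. The second has channel success $\beta$ and capacity 1.

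Send all traffic on the first links. The first link into $i$ is offered $\beta^{i-1}$ and passes a fraction $\beta$. This is an equilibrium with $\nu_i^*=\beta^{m-i}$ and throughput $\rho$.

Alternatively, offer each first link exactly its capacity and send the rest on the second link. The rate $u_i$ reaching node $i$ satisfies $u_0=1$ and $u_i=\beta^i+\beta(u_{i-1}-\beta^i)$. Hence $u_i=\beta^i(1+i(1-\beta))$, and $u_m\to\rho(1+\ln(1/\rho))$ as $m\to\infty$.

*(Statement 3.)* Let $S=\{i:\nu_i^*=1\}$, which contains the sink. Condition (4) has three consequences:

- Every link entering $S$ has $s_e<1$, so it delivers its full capacity.
- No link leaving $S$ is used.
- Used links inside $S$ lose nothing.

So $T^*$ equals the demand in $S$ plus the capacity entering $S$. No flow delivers more. ∎

In the example for Statement 2, a packet is indifferent between a queue drop and a channel drop. The network is not, because adding traffic to a full queue delivers nothing extra. The automaton $\mathcal A_\vartheta$ expresses this difference through its weights. The next result allows any number of destinations and any sharing of queues.

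**Proposition 3 (Global $\epsilon$-Optimality).** Let $\epsilon\in(0,1)$ and $a\in(0,\frac12]$. Run Algorithm 1 on $\mathcal A_{1-\epsilon}$. Initially, let each state divide probability $a$ equally among its links, if it has any, and discard otherwise. Then for every flow $f$ and every $k\ge1$,
$$\frac1k\sum_{n<k}T(x^n)\ \ge\ (1-\epsilon)T(f)-\frac{W(f)}\epsilon-\frac{L(f)\ln(\Delta/a)+2aD}{\epsilon k}.\tag{11}$$
The queue drops satisfy
$$(1-\epsilon)\sum_{n<k}W(x^n)\le\epsilon\sum_{n<k}T(x^n)+2aD.\tag{12}$$

*Proof.* Put $\vartheta=1-\epsilon$. Summing (1) shows that channel drops and discards together have rate $D-T-W$. So every flow satisfies
$$R=\vartheta D+\epsilon T-\vartheta W.\tag{13}$$
Fix a round and write $x=x^n$. Since $-\omega_i\ln(\nu_i/\omega_i)\ge\omega_i-\nu_i$, Lemma 3 gives
$$\delta_n(f)\ge\sum_ey_e\ln\frac{b_e(x)}{b_e(f)}+R(f)-R(x).\tag{14}$$

Consider one queue, with load $X$ under $x$ and load $F$ under $f$. Since $V_e(\omega)\le1$, the $y_e$ of its actions add up to at most $Fb(F)$. If $X\le F$, the queue contributes a nonnegative amount to the sum in (14). If $X>F$, it contributes at least
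$$-Fb(F)\ln\frac1{b(X)}\ \ge\ -Xb(X)\Big(\frac1{b(X)}-1\Big)=-X\big(1-b(X)\big).$$
The whole sum is therefore at least $-W(x)$. With (13), this yields
$$\delta_n(f)\ge\epsilon T(f)-\vartheta W(f)-\epsilon T(x)-\epsilon W(x).\tag{15}$$

Next let $f^0$ be the flow that discards every packet at its source. It has reward $\vartheta D$ and uses only actions with $b\equiv1$. So (14) gives
$$\delta_n(f^0)\ge\vartheta W(x)-\epsilon T(x).\tag{16}$$
Add $\vartheta$ times (15) to $\epsilon$ times (16). The terms in $W(x)$ cancel:
$$\vartheta\,\delta_n(f)+\epsilon\,\delta_n(f^0)\ge\epsilon\vartheta\,T(f)-\vartheta^2W(f)-\epsilon T(x).\tag{17}$$

Finally, $y_e\le f_e$, any flow discards at total rate at most $D$, and $\ln\frac1{1-a}\le2a$. Hence (6) gives
$$\sum_{n<k}\delta_n(f)\le L(f)\ln\frac\Delta a+2aD,\qquad\sum_{n<k}\delta_n(f^0)\le2aD.$$
Summing (17) over the rounds proves (11), and summing (16) proves (12). ∎

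**Corollary 2 (Drop-Tail Networks).** Suppose all link queues are drop-tail, and let $\overline T_k$ be the average in (11).

1. Let every channel lose at least a fraction $\lambda\ge0$. Put $h=\min(N,1/\lambda)$ and $a=\frac12$. Then
$$\overline T_k\ge\mathrm{OPT}-2\epsilon D\quad\text{for all }k\ge\frac{h\ln(2\Delta)+1}{\epsilon^2}.$$
2. Let all channels be perfect, and let some maximum multicommodity flow have mean path length $h$. If $a\le\min(\frac12,\mathrm{OPT}/D)$, then
$$\overline T_k\ge(1-2\epsilon)\,\mathrm{OPT}\quad\text{for all }k\ge\frac{h\ln(\Delta/a)+2}{\epsilon^2}.$$

*Proof.* Any flow can discard in advance what its queues would drop, without changing its throughput. So $\mathrm{OPT}$ is the value of a linear program and is attained by a flow with $W=0$.

Apply Fact 3 to each destination. This gives an optimal flow $f$ with $W(f)=0$ and $L(f)\le ND$. Its channels lose at least $\lambda L(f)$, so also $\lambda L(f)\le D$. Substituting in (11) proves Statement 1. For Statement 2, use the given flow, which has $W(f)=0$ and $L(f)=h\cdot\mathrm{OPT}$. ∎

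For fixed $\lambda>0$, the bound in Statement 1 depends on the network only through its maximum degree. It does not depend on the capacities, the demands or the number of destinations.

## V. Properties & Implementation Details

Although traffic is not conserved, the single-sink equilibrium problem is convex. The right variables are the delivered rates $y$ and the measures $\nu$.

For a link $e$, consider the curve
$$\big\{(\Gamma_e(u),-\ln s_e(u)):u\ge0\big\}\ \cup\ \big\{(0,z):z\le-\ln s_e(0)\big\}.$$
It is connected and nondecreasing. It is unbounded in both directions, since $us-\ln s\ge1+\ln u$. Let $C_e$ be the convex function given by Fact 1. Its domain lies in $[0,\infty)$, so $C_e^*$ is nondecreasing. Define
$$G(y,\nu)=\sum_{e=(i,j)}\nu_j\Big[C_e\Big(\frac{y_e}{\nu_j}\Big)+C_e^*\Big(\ln\frac{\nu_j}{\nu_i}\Big)\Big]+\sum_id_i\nu_i\ln\nu_i.$$
Let $\Omega$ be the convex set of pairs with $y\ge0$, $0<\nu\le1$ and $\nu_{\rm sink}=1$ that satisfy the linear equations (9).

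**Proposition 4 (Convex Program).** In a single-sink network, $G$ is convex on $\Omega$ and has minimum 0. A point $(y,\nu)\in\Omega$ is a minimizer if and only if the rates $x_e=y_e/\nu_i$ form an equilibrium together with $\nu$.

*Proof.* The term $\nu_jC_e(y_e/\nu_j)$ is the perspective of a convex function. The function $u\mapsto C_e^*(-\ln u)$ is convex because $C_e^*$ is convex and nondecreasing. Its perspective is $\nu_jC_e^*(\ln(\nu_j/\nu_i))$. As $\nu\ln\nu$ is also convex, so is $G$.

By (9), $\sum_id_i\nu_i\ln\nu_i=-\sum_ey_e\ln(\nu_j/\nu_i)$. Put $w_e=y_e/\nu_j$ and $z_e=\ln(\nu_j/\nu_i)$. Then
$$G=\sum_{e=(i,j)}\nu_j\big[C_e(w_e)+C_e^*(z_e)-w_ez_e\big].\tag{18}$$
By Fact 1, $G\ge0$, with equality exactly when every $(w_e,z_e)$ lies on its curve.

For $y_e=0$, this condition says $\nu_i\ge s_e(0)\nu_j$. For $y_e>0$, it says that some $u$ has $\Gamma_e(u)=y_e/\nu_j$ and $s_e(u)=\nu_i/\nu_j$, which forces $u=y_e/\nu_i=x_e$. These are the conditions (4). Given them, (9) divided by $\nu_i$ is (1). By Lemma 2, the value 0 is attained. ∎

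**Proposition 5 (Exact Computation).** For a single-sink network with drop-tail queues and rational data, an exact rational equilibrium can be computed in polynomial time.

*Proof.* Here $C_e(w)=w\ln(1/\gamma_e)$ on $[0,\gamma_ec_e]$, and $C_e^*(z)=\gamma_ec_e(z+\ln\gamma_e)_+$.

A loop-free equilibrium has $x_e^*\le D$. Applying (4) along a path to the sink gives $\nu_i^*\ge\nu_{\min}$, where $\nu_{\min}=(\min_es_e(D))^N$. Add to $\Omega$ the constraints $\nu\ge\nu_{\min}$ and $y_e\le\gamma_ec_e\nu_j$. The result is a rational polytope $\Omega'$ of polynomial encoding length, on which $\min G=0$.

By Fact 2, we can find a point of $\Omega'$ with $G\le\xi^2$, in time polynomial in the input size and $\log(1/\xi)$. With $t_e=\ln(\gamma_e\nu_j/\nu_i)$, equation (18) becomes
$$G=\sum_e\big[y_e(-t_e)_++(\gamma_ec_e\nu_j-y_e)(t_e)_+\big].$$
Since $\nu\le1$, the number $t_e$ has the sign of $\gamma_e\nu_j-\nu_i$ and at least its absolute value. So at the computed point every link satisfies both
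$$\min(y_e,\ \nu_i-\gamma_e\nu_j)\le\xi,\qquad\min(\gamma_ec_e\nu_j-y_e,\ \gamma_e\nu_j-\nu_i)\le\xi.$$

From each minimum, select a linear expression that is at most $\xi$. Solve the linear program that minimizes $\zeta\ge0$ over $\Omega'$, subject to every selected expression being at most $\zeta$. Its value is at most $\xi$.

The encoding length of this program is polynomially bounded, whatever the selection. Hence its value is either 0 or at least $2^{-\mathrm{poly}}$. Choosing $\xi$ below this threshold in advance forces the value to be 0. An optimal solution then has $G=0$, and Proposition 4 applies. ∎

**Remark 1 (Node Data).** For each destination, a node stores one probability per action and reports one number, its measure. When $\vartheta>0$, it must distinguish drops in its queue from drops on the channel. It never needs a capacity or a derivative of a loss curve.

**Remark 2 (Measurement Errors).** Suppose a state knows each $b_e(x^n)V_e(\nu^n)$ only within a factor $\mathrm e^{\pm\eta}$, and normalizes the resulting shares. Each $\ln(\pi_e^{n+1}/\pi_e^n)$ then changes by at most $2\eta$. So (7) loses at most $2\eta\sum_ey_e$, and the right side of (11) decreases by at most $2\eta(L(f)+D)/\epsilon$. This loss does not grow with $k$.

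## VI. Examples & Discussion

**Example 1 (PROD needs the factor $H\ln\Delta$).** Take a chain of $H\ge4$ stages with unit demand and no queue losses. Let $\epsilon\le\frac12$ and $\eta=4\epsilon/H$. Each stage has $\Delta\ge3$ parallel links, of which one is perfect and the others have success probability $1-\eta$. Here $T^*=1$.

After $n$ rounds from the uniform policy, the poor links together carry $(\Delta-1)(1-\eta)^n$ times the traffic of the perfect link. This ratio is at least 1 while $n\le\ln(\Delta-1)/(2\eta)$. In those rounds the throughput is at most $(1-\eta/2)^H\le\mathrm e^{-2\epsilon}<1-\epsilon$. So at least $H\ln(\Delta-1)/(8\epsilon)$ rounds are inaccurate.

**Example 2 (Carried traffic must be monotone).** Take demand $D$ and two parallel links with $s(u)=\mathrm e^{-u}$, as in a random-access channel. The log-ratio $\ell$ of the two shares evolves by
$$\ell\mapsto\ell-D\tanh(\ell/2).$$
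The derivative at the equilibrium $\ell=0$ is $1-D/2$, so the equilibrium is repelling for $D>4$.

**Example 3 (Proposition 2 needs one destination).** Take a path $u\to v\to w$ with perfect channels and drop-tail capacities $1$ and $\eta$. Node $u$ has demand $1$ for $v$ and demand $1/\eta$ for $w$. In $\mathcal A_0$ there are no choices. Traffic for $w$ fills the first queue and is then dropped at the second, so $T\le2\eta$, while $\mathrm{OPT}=1$. For small $\eta$ this violates the bound of Proposition 2. Corollary 2 still applies, and with the modified weights PROD avoids this collapse.

## VII. Conclusions & Future Work

In the fluid single-sink model, routing by delivery probability has unique equilibrium values at the sources. The equilibria solve a convex program, and a proportional update with no parameters converges to those values. Their worst-case efficiency is given exactly by $\rho(1+\ln(1/\rho))$, so feedback from measured losses does not by itself give near-optimal throughput. For drop-tail queues, a discard option and separate weights for the two kinds of drop restore near-optimality on time average, for any number of destinations.

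The following questions remain open.

1. Do the guarantees persist when nodes update asynchronously, or before the traffic has settled?
2. Is the true dependence on accuracy in Proposition 1 closer to $1/\epsilon$ or to $1/\epsilon^2$?
3. With lossy channels, can this update reach a multiplicative guarantee in a number of rounds only logarithmic in $D/\mathrm{OPT}$?
4. What is the complexity of computing an equilibrium when there are several destinations?
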